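# The Price of Robustness in Closed-Loop Stochastic LQC: Sharp Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bertsimas and Brown proposed to control a stochastic linear system by minimizing a quadratic cost against the worst disturbance in a ball of radius $\gamma$, and solving again at every stage. They proved that the expected loss of the open-loop plan is at most linear in $\gamma$, and left the closed loop to simulation. We determine the closed-loop loss relative to the Riccati cost, in the worst case over all unconstrained systems with nonnegative cost, observed state, standard normal noise, and a fixed radius. For one stage it is exactly $\gamma^2/(1+2\gamma)$. As the horizon $N$ grows it increases to exactly $\gamma^2$, so no horizon-free linear bound holds under feedback. Up to absolute constants, it is $\min\{\gamma^2,\gamma^{2-2^{1-N}}\}$ for their exact semidefinite formulation and $\min\{\gamma^2,\gamma\sqrt N\}$ for their second-order cone approximation. With nonnegative controls every horizon-free bound fails: for fixed $\gamma$ and large $N$, the worst ratio of the closed-loop cost to the best open-loop expected cost has order $\gamma\sqrt N$.**

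***Index Terms*—Linear-quadratic control, lower bounds, min-max predictive control, robust optimization.**

## I. Introduction

Robust optimization offers an attractive substitute for dynamic programming in stochastic linear-quadratic control (LQC). In the method of Bertsimas and Brown [3], the controller chooses the control sequence that does best against all disturbance sequences of Euclidean norm at most $\gamma$. It applies the first control, observes the new state, and repeats. Each step is a semidefinite program (SDP), or a second-order cone program (SOCP) if one accepts an approximation. Convex constraints are easy to add, and without them the choice $\gamma=0$ gives the Riccati policy.

The guarantees for this method, however, concern a plan that is never revised. In [3, Th. 8], the expected loss of that plan is bounded by a quantity linear in $\gamma$. The authors describe the analysis under feedback as difficult and study it numerically. In their unconstrained example the loss levels off near 50% for the SDP and near 150% for the SOCP. This leaves open whether the linear bound survives feedback, whether losses accumulate over the stages, and whether the exact formulation is always the safer one.

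In this paper, we answer these questions. Borrowing a term from [4], we call the largest possible relative increase in expected cost the *price* of the method. For standard normal noise, perfect state information, and the same radius at every stage, we prove the following.

1) Without constraints, the price of either formulation is exactly $\gamma^2/(1+2\gamma)$ in open loop. In closed loop its supremum over horizons is exactly $\gamma^2$. Stable, time-invariant plants with three states approach this value.
2) For every horizon $N$ and radius $\gamma$, the unconstrained price has order $\min\{\gamma^2,\gamma\sqrt N\}$ for the SOCP and order $\min\{\gamma^2,\gamma^{2-2^{1-N}}\}$ for the SDP. For large $\gamma$, the SOCP thus needs about $\gamma^2$ stages to reach a quadratic price. The SDP needs only about $\log\log\gamma$.
3) With convex control constraints, the closed-loop expected cost is at most $1+2\gamma\sqrt N+\gamma^2$ times the best open-loop expected cost. The term $\gamma\sqrt N$ is necessary, already for two states and the constraint $u\ge0$.

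The conservatism of min-max planning over open-loop sequences is well known in predictive control [9], [13], and a feedback solution of the unconstrained problem with a norm-bounded disturbance is given in [11]. Banjac *et al.* [1] revisit the model of [3] and make its exact formulation cheaper to solve. The closest performance results we know, apart from [3], are those of Lee *et al.* [8]. They bound the nominal cost of an adversarially robust linear controller from above and below in terms of system-dependent quantities. The price of distributional robustness in LQC is studied in [12]. These works treat other controllers. To our knowledge, no sharp bound on the expected cost of the re-solved rules of [3] was available.

Section II defines the price and recalls a projection form of the Riccati solution. Section III proves the upper bounds. Sections IV and V give the matching examples, Section VI treats constraints, and Section VII concludes.

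## II. Problem Statement and Preliminaries

We consider the system and cost

$$x_{k+1}=A_kx_k+B_ku_k+C_kw_k,\qquad k=0,\dots,N-1, \tag{1}$$

$$J=\sum_{k=1}^{N}x_k^TQ_kx_k+\sum_{k=0}^{N-1}u_k^TR_ku_k, \tag{2}$$

with $x_0$ known. A policy chooses $u_k$ as a function of $w_0,\dots,w_{k-1}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $g$ for a standard normal scalar.

*Assumption 1:* We have $Q_k\succeq0$ and $R_k\succeq0$, and $J$ is strictly convex in $u=(u_0,\dots,u_{N-1})$. The $w_k$ are independent with law $\mathcal N(0,I)$.

Linear and constant terms may be added to (2), provided that $J$ remains nonnegative for all $(u,w)$. If the noise covariance is $\sigma^2I$, the results apply with $\gamma/\sigma$ in place of $\gamma$. Our upper bounds on expected costs use only independence and the first two moments of the noise.

A nonnegative quadratic function is the squared norm of an affine one. We may therefore write

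$$J=\Big\|a+\sum_{k=0}^{N-1}H_ku_k+\sum_{k=0}^{N-1}G_kw_k\Big\|^2, \tag{3}$$

where $[H_0\ \cdots\ H_{N-1}]$ has full column rank. Let $G_{\ge k}=[G_k\ \cdots\ G_{N-1}]$, $G=G_{\ge0}$, and $G_{\ge N}=0$.

### A. Two Min-Max Rules and Their Price

At stage $k$, a plan $(\bar u_k,\dots,\bar u_{N-1})$ has the *nominal output*

$$z=a+\sum_{j<k}(H_ju_j+G_jw_j)+\sum_{j\ge k}H_j\bar u_j .$$

Up to terms that do not depend on the plan, the objectives in [3, Ths. 3 and 5] are

$$\phi_k^{\rm SDP}(z)=\max_{\|v\|\le\gamma}\|z+G_{\ge k}v\|^2, \tag{4}$$

$$\phi_k^{\rm SOCP}(z)=\|z\|^2+2\gamma\|G_{\ge k}^Tz\|+\gamma^2\|G_{\ge k}\|^2. \tag{5}$$

Each has a unique minimizing plan. The *SDP rule* and the *SOCP rule* apply the first control of that plan at every stage. We denote the resulting random cost by $J_\gamma$, and the least expected cost of any policy by $\mu$. There are no constraints until Section VI.

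*Definition 1:* For $\gamma>0$, the *price* of a rule is

$$\Pi(N,\gamma)=\sup\frac{\mathbb E J_\gamma-\mu}{\mu},$$

where the supremum is over all $N$-stage instances, of any dimensions, that satisfy Assumption 1 and have $\mu>0$. A subscript identifies the rule. Statements without one hold for both.

*Proposition 1:*

a) The price is nondecreasing in $N$.

b) The price is unchanged if we require $R_k\succ0$, as is done in [3].

*Proof:*

a) Append a stage whose only cost is $\|u_N\|^2$.

b) Add $\rho\|u\|^2$ to the cost. Each stage objective is jointly continuous in $\rho\ge0$, the history, and the plan, and is uniformly strongly convex in the plan. Its minimizer is therefore continuous in $\rho$ and the history. It follows that, for each $w$, the closed-loop cost tends to $J_\gamma$ as $\rho\downarrow0$. By Fatou's lemma, the lower limit of its expectation is at least $\mathbb EJ_\gamma$. The optimal expected cost lies between $\mu$ and $\mu+O(\rho)$, since the original optimal policy is still available. □

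### B. The Riccati Policy as a Projection

We use a geometric form of the usual completion of squares. Let $S_k$ be the column space of $[H_k\ \cdots\ H_{N-1}]$, with $S_N=\{0\}$. Let $P_k$ be the orthogonal projection onto $S_k^\perp$. Then $D_k=P_{k+1}-P_k$ projects onto $S_k\cap S_{k+1}^\perp$, and these subspaces are mutually orthogonal. Define

$$c_k=P_k\Big(a+\sum_{j<k}(H_ju_j+G_jw_j)\Big),\qquad M_k=P_{k+1}G_k .$$

The nominal outputs available at stage $k$ are the vectors $z=c_k+y$ with $y\in S_k$. Given the history, the component $y_k=D_ky$ depends only on $u_k$. The map $u_k\mapsto y_k$ is an affine bijection onto the range of $D_k$.

*Proposition 2:*

a) Under any policy, $J=\|c_N\|^2$ and

$$c_{k+1}=c_k+y_k+M_kw_k. \tag{6}$$

b) The optimal (Riccati) policy is $y_k\equiv0$, and

$$\mu=\|c_0\|^2+\sum_k\|M_k\|_F^2,\qquad \mathbb EJ=\mu+\sum_k\mathbb E\|y_k\|^2. \tag{7}$$

Moreover, $\mathbb E\|c_k\|^2\le\mu+\sum_{j<k}\mathbb E\|y_j\|^2$.

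c) We have $\|P_kG_{\ge k}\|\le\sqrt\mu$ for all $k$, and

$$\Delta:=\sum_k\|D_kG_{\ge k}\|_F^2=\mu-\|c_0\|^2-\|P_0G\|_F^2. \tag{8}$$

*Proof:*

a) We have $P_N=I$, $c_{k+1}=P_{k+1}(z+G_kw_k)$, and $P_{k+1}z=c_k+y_k$.

b) The vectors $c_k$ and $y_k$ are orthogonal, and $w_k$ is independent of both. Hence
$$\mathbb E\|c_{k+1}\|^2=\mathbb E\|c_k\|^2+\mathbb E\|y_k\|^2+\|M_k\|_F^2 .$$
Summing gives the claims.

c) For $j\ge k$ we have $\|P_kG_j\|_F\le\|M_j\|_F$, which gives the first claim. For the second, sum the identity $\sum_{k\le j}\|D_kG_j\|_F^2=\|M_j\|_F^2-\|P_0G_j\|_F^2$ over $j$. □

A controller that knew all of $w$ in advance would pay $\|c_0+P_0Gw\|^2$. Thus $\Delta\in[0,\mu]$ is the expected value of perfect foresight (see [7] for this comparison in LQC).

## III. Upper Bounds Without Constraints

We first examine a single solve. The second bound below refines the argument of [3, Th. 8] by using strong convexity. It lowers the constants obtained there, 2 for the SDP and 4 for the SOCP, to 1.

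*Lemma 1:* Let $c_k+y^*$ be the nominal output chosen by either rule at stage $k$. Then

$$\|y_k\|\le\gamma\|D_kG_{\ge k}\|,\qquad \|y_k\|^2\le\|y^*\|^2\le\gamma\|G_{\ge k}^Tc_k\|. \tag{9}$$

*Proof:* After subtracting $\|c_k\|^2+\gamma^2\|G_{\ge k}\|^2$, both objectives have the form

$$F(y)=\|y\|^2+\psi\big(G_{\ge k}^T(c_k+y)\big),\qquad y\in S_k .$$

For the SOCP, $\psi(h)=2\gamma\|h\|$. For the SDP,

$$\psi(h)=\max_{\|v\|\le\gamma}\{2h^Tv+\|G_{\ge k}v\|^2\}-\gamma^2\|G_{\ge k}\|^2 .$$

In both cases $\psi$ is convex, even, $2\gamma$-Lipschitz, and zero at the origin. In particular, $\psi\ge0$.

The optimality condition is $y^*=-(I-P_k)G_{\ge k}v$, where $2v$ is a subgradient of $\psi$. Hence $\|v\|\le\gamma$, and applying $D_k$ gives the first bound. Since $F(y)-\|y\|^2$ is convex, we also have

$$2\gamma\|G_{\ge k}^Tc_k\|\ge F(0)\ge F(y^*)+\|y^*\|^2\ge2\|y^*\|^2 .\qquad\square$$

### A. A Bound Independent of the Horizon

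The adversary receives a new budget at every stage. Nevertheless, the total deviation from the Riccati policy is bounded on every sample path.

*Theorem 1:* For either rule and every disturbance sequence, $\sum_k\|y_k\|^2\le\gamma^2\Delta$. Consequently,

$$\mathbb EJ_\gamma\le\mu+\gamma^2\Delta\le(1+\gamma^2)\mu. \tag{10}$$

*Proof:* Square the first bound in (9), sum over $k$, and use (7) and (8). □

This also gives a probabilistic guarantee in closed loop.

*Corollary 1:* Let $J_0$ be the cost of the Riccati policy on the same disturbance sequence. Then $|\sqrt{J_\gamma}-\sqrt{J_0}|\le\gamma\sqrt\Delta$, and for $t\ge0$,

$$\mathbb P\big(J_\gamma>(1+\gamma+t)^2\mu\big)\le e^{-t^2/2}.$$

*Proof:* By (6), the final vectors $c_N$ of the two policies differ by the orthogonal sum $\sum_ky_k$. This proves the first claim. The function $\sqrt{J_0}=\|c_0+\sum_kM_kw_k\|$ has mean and Lipschitz constant at most $\sqrt\mu$. Finally, an $L$-Lipschitz function of a standard normal vector exceeds its mean by more than $Lt$ with probability at most $e^{-t^2/2}$ [6, Th. 5.6]. □

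For small $\gamma$, the change in cost on a sample path can be of first order in $\gamma$, although its mean is of second order. Simulated average percentage increases, such as those in [3, Table II], therefore need not obey (10).

### B. Bounds for a Given Horizon

An open-loop problem is a one-stage problem in which all controls and disturbances have been stacked. The next result is thus the sharp relative form of the loss bound in [3].

*Theorem 2:* For both rules, $\Pi(1,\gamma)=\gamma^2/(1+2\gamma)$.

*Proof:* By (8) and (9), we have $\|y_0\|^2\le\gamma^2\Delta$ and

$$\|y_0\|^2\le\gamma\|P_0G\|\,\|c_0\|\le\frac\gamma2(\mu-\Delta).$$

Hence $\mu\ge(\gamma^{-2}+2\gamma^{-1})\|y_0\|^2$, which is the upper bound.

For equality, take scalar $u,w$ and $J=(u+w)^2+\gamma(1+w)^2$. Then $\mathbb EJ=u^2+1+2\gamma$. Both rules minimize $u^2+2\gamma|u+\gamma|$, and so choose $u=-\gamma$. □

With more than one stage, the two rules call for different arguments.

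*Proposition 3:* For all $N\ge1$ and $\gamma>0$, we have the following.

a) $1+\Pi_{\rm SDP}(N,\gamma)\le(1+2\gamma)^{2-2^{1-N}}$.

b) $\Pi_{\rm SOCP}(N,\gamma)\le2\gamma\sqrt N$.

*Proof:*

a) Let $X_k=1+\mu^{-1}\sum_{j<k}\mathbb E\|y_j\|^2$. Since $c_k=P_kc_k$, Lemma 1 and Proposition 2 give

$$\mathbb E\|y_k\|^2\le\gamma\sqrt\mu\;\mathbb E\|c_k\|\le\gamma\mu\sqrt{X_k}.$$

Theorem 1 gives $\sqrt{X_k}\le1+\gamma$. Therefore

$$X_{k+1}\le X_k+\gamma\sqrt{X_k}\le(1+2\gamma)\sqrt{X_k},$$

and the claim follows from $X_0=1$.

b) Define

$$\Psi_k=\min_{y\in S_k}\big\{\|y\|^2+2\gamma\|G_{\ge k}^T(c_k+y)\|\big\}.$$

Then $\Psi_N=0$ and $\Psi_0\le2\gamma\sqrt\mu\|c_0\|$. If $y^*$ is the minimizer at stage $k$, then $y^*-y_k\in S_{k+1}$ is feasible at stage $k+1$. By (6), its nominal output is $c_k+y^*+M_kw_k$. Since $\|G_{\ge k+1}^Tz\|\le\|G_{\ge k}^Tz\|$ for every $z$, we obtain

$$\Psi_{k+1}\le\Psi_k-\|y_k\|^2+2\gamma\|G_{\ge k+1}^TM_kw_k\|.$$

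The last norm is at most $\sqrt\mu\|M_kw_k\|$ by Proposition 2c), and it vanishes for $k=N-1$. Summing, taking expectations, and applying the Cauchy–Schwarz inequality to $N$ terms gives

$$\mathbb EJ_\gamma-\mu\le2\gamma\sqrt\mu\Big(\|c_0\|+\sum_{k\le N-2}\|M_k\|_F\Big)\le2\gamma\sqrt N\,\mu.\qquad\square$$

## IV. A Time-Invariant Plant That Approaches the Bound

We now show that Theorem 1 is sharp. In our example, each disturbance is observed before it reaches the cost. It can be canceled almost completely, at the expense of a small residue in later outputs. The min-max planner does not anticipate canceling later disturbances. It therefore treats the residue as exposed to them and leaves too much of the present disturbance uncanceled.

Fix $\delta\in(0,1)$ and $\nu\ge0$, and let $\theta=\sqrt{1-\delta^2}$. The state $(s_k,d_k,\eta_k)\in\mathbb R^3$ starts at zero. The control is scalar, and the disturbance has two scalar components $(w_k,w_k')$. Set

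$$\begin{aligned}
s_{k+1}&=\theta s_k+\delta u_k+\nu w_k',\\
\eta_{k+1}&=-\delta s_k+\theta u_k+d_k,\\
d_{k+1}&=w_k,
\end{aligned}
\qquad\quad
J=\sum_{k=1}^N\eta_k^2+(s_N+d_N)^2. \tag{11}$$

Without noise, each stage rotates $(s_k,u_k)$ into $(s_{k+1},\eta_{k+1})$. The cost is then $\|u\|^2$, so Assumption 1 holds.

*Proposition 4:* For (11), we have $\mu=1+(N-1)\delta^2+N\nu^2$, and the SOCP rule satisfies

$$\mathbb EJ_\gamma-\mu\ge(N-1)\,\mathbb E\min\Big\{\gamma^2\delta^2,\ \frac{\theta^2(\delta^2+\nu^2)}{\delta^2}\,g^2\Big\}. \tag{12}$$

If $\nu=0$, the SDP and SOCP rules coincide.

*Proof:* Introduce the scalars

$$\xi_k=s_k-\delta d_k,\qquad y_k=u_k+\theta d_k,\qquad \hat s_k=\theta s_k+\delta u_k .$$

Then $\hat s_k=\theta\xi_k+\delta y_k$ and $\eta_{k+1}=-\delta\xi_k+\theta y_k$, so

$$\eta_{k+1}^2+\hat s_k^2=\xi_k^2+y_k^2. \tag{13}$$

We also have $\xi_0=0$ and

$$\xi_{k+1}=\hat s_k+\nu w_k'-\delta w_k,\qquad s_N+d_N=\hat s_{N-1}+\nu w'_{N-1}+w_{N-1}.$$

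Taking expectations stage by stage gives, for any policy,

$$\mathbb EJ=1+(N-1)\delta^2+N\nu^2+\sum_k\mathbb Ey_k^2 .$$

This identifies $\mu$.

Now fix a stage $k$, and let $\bar u$ collect the planned controls after $u_k$. Let $\zeta\in\mathbb R^{N-k}$ be the nominal value of $(\eta_{k+2},\dots,\eta_N,s_N+d_N)$. The map $(\hat s_k,\bar u)\mapsto\zeta$ is linear and orthogonal. The disturbances $(w_k,\dots,w_{N-1})$ are added to $\zeta$ coordinate by coordinate, and no future disturbance affects $\eta_{k+1}$. By (13), the SOCP objective is, up to a constant,

$$y_k^2+\|\bar u\|^2+2\gamma\,n(\hat s_k,\bar u), \tag{14}$$

where $n$ is a norm with $n(\hat s_k,\bar u)\ge\|\zeta\|\ge|\hat s_k|$. If $\nu=0$, both (4) and (5) equal the past cost plus $\eta_{k+1}^2+(\|\zeta\|+\gamma)^2$.

Consider the minimizer of (14). If $\hat s_k=0$, then $|y_k|=\theta|\xi_k|/\delta$. Otherwise, scale $(\hat s_k,\bar u)$ by $t$, so that $y_k$ becomes $(t\hat s_k-\theta\xi_k)/\delta$. The derivative of (14) at $t=1$ must vanish:

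$$y_k\hat s_k/\delta+\|\bar u\|^2+\gamma\,n(\hat s_k,\bar u)=0.$$

This forces $|y_k|\ge\gamma\delta$. In both cases,

$$y_k^2\ge\min\{\gamma^2\delta^2,\ \theta^2\xi_k^2/\delta^2\}.$$

For $k\ge1$, conditionally on $\hat s_{k-1}$, the variable $\xi_k$ is normal with variance $\delta^2+\nu^2$. The absolute value of a normal variable of given variance is stochastically smallest when its mean is zero. This proves (12). □

*Theorem 3:* For both rules and every $\gamma>0$,

$$\sup_N\Pi(N,\gamma)=\lim_{N\to\infty}\Pi(N,\gamma)=\gamma^2 .$$

More precisely, for every $\epsilon>0$ there is a stable, time-invariant plant with three states, one control, and one disturbance, with fixed stage and terminal costs, such that $\mathbb EJ_\gamma\ge(1+\gamma^2-\epsilon)\mu$ for all large $N$.

*Proof:* The upper bound is Theorem 1. Take $\nu=0$ in (11). The state matrix has eigenvalues $\theta,0,0$, and (12) gives

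$$\frac{\mathbb EJ_\gamma-\mu}{\mu}\ge\gamma^2\;\mathbb P\big(|g|\ge\gamma\delta/\theta\big)\;\frac{(N-1)\delta^2}{1+(N-1)\delta^2}.$$

Choose $\delta$ small and then $N$ large. □

The same family determines the price of the SOCP rule at every horizon.

*Theorem 4:* For all $N\ge1$ and $\gamma>0$,

$$\tfrac1{40}\min\{\gamma^2,\gamma\sqrt N\}\le\Pi_{\rm SOCP}(N,\gamma)\le\min\{\gamma^2,2\gamma\sqrt N\}.$$

*Proof:* The upper bound follows from Theorem 1 and Proposition 3b). For $N=1$, the lower bound follows from Theorem 2. For $N\ge2$, take

$$\nu^2=1/N,\qquad\delta^2=\min\{1/N,\ 1/(\gamma\sqrt N)\}.$$

Then $\mu\le3$, $\theta^2\ge1/2$, and $\nu^2/\delta^2\ge\gamma^2\delta^2$. Since $\mathbb P(|g|\ge1)>0.3$, the right side of (12) is at least $(N/2)(0.3)(\gamma^2\delta^2/2)$. Finally, $N\gamma^2\delta^2=\min\{\gamma^2,\gamma\sqrt N\}$. □

A ball that contains a typical sequence of $N$ scalar disturbances has radius about $\sqrt N$. Taking $\nu=0$ and $\delta^2=1/N$ in (12) shows that, for any $\gamma\ge\sqrt N$, both rules can cost a factor of order $N$ more than the Riccati policy.

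## V. The SDP Rule Over Short Horizons

Proposition 3a) was obtained by iterating a one-stage estimate, and one might expect it to be wasteful. We show that it is tight up to an absolute constant.

When $\gamma$ is large, the SDP rule attends mainly to the longest axis of the ellipsoid of future disturbances. It will apply a large control to remove a small error along that axis. We arrange for this control to create a much larger error along a second axis, which becomes the longest one at the next stage.

### A. The Construction

Suppose that

$$\omega:=800\cdot4^N/\gamma\le1. \tag{15}$$

For $k=0,\dots,N-1$, put

$$m_k=2^{k-N},\qquad f_k=\frac{m_k}{4}\,\omega^{2^{-k-1}},\qquad\lambda_k=1+\sum_{j=k}^{N-1}m_j^2,$$

and let $\lambda_N=1$. Then $f_k\le m_k/4$, $\sum_km_k^2\le1/3$, and $1\le\lambda_k\le4/3$. Write $\bar m_k=\sqrt{1-m_k^2}$ and $\bar f_k=\sqrt{1-f_k^2}$.

Let $p_{-1},q_{-1},e_0,\dots,e_{N-1}$ be an orthonormal basis of $\mathbb R^{N+2}$. Define recursively

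$$\begin{aligned}
p_k&=\bar f_kq_{k-1}-f_ke_k,\\
q_k&=\bar m_kp_{k-1}+m_k(f_kq_{k-1}+\bar f_ke_k),\\
r_k&=-m_kp_{k-1}+\bar m_k(f_kq_{k-1}+\bar f_ke_k).
\end{aligned}$$

These three vectors are an orthonormal basis of the span of $p_{k-1},q_{k-1},e_k$. Let $T_k$ be the orthogonal projection onto the span of $p_k,q_k,e_{k+1},\dots,e_{N-1}$. For $k\le N-2$, we have $T_k-T_{k+1}=r_{k+1}r_{k+1}^T$. Set

$$W_k=\lambda_{k+1}T_k+m_k^2p_kp_k^T\quad(k<N),\qquad W_N=0.$$

Since $\lambda_{k+1}T_k\preceq W_k\preceq\lambda_kT_k$, we have $W_k\succeq W_{k+1}$. Let $G_k=(W_k-W_{k+1})^{1/2}$. The instance is

$$x_{k+1}=x_k+e_ku_k+G_kw_k,\qquad x_0=5q_{-1},\qquad J=\|x_N\|^2. \tag{16}$$

Here $S_k$ is the span of $e_k,\dots,e_{N-1}$. Also $G_{\ge k}G_{\ge k}^T=W_k$, so we may replace $G_{\ge k}$ by $W_k^{1/2}$ in (4).

We first check that the Riccati cost is bounded independently of $N$.

*Lemma 2:* For (16), we have $\sum_k\|M_k\|_F^2\le5$. Hence $\mu\le30$.

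*Proof:* For $k\le N-2$,

$$W_k-W_{k+1}\preceq\lambda_kT_k-\lambda_{k+2}T_{k+1}=(m_k^2+m_{k+1}^2)T_k+\lambda_{k+2}r_{k+1}r_{k+1}^T .$$

We have $\operatorname{tr}(P_{k+1}T_k)=2$ and $\|P_{k+1}r_{k+1}\|^2\le m_{k+1}^2+f_{k+1}^2\le2m_{k+1}^2$. Therefore

$$\|M_k\|_F^2=\operatorname{tr}\big(P_{k+1}(W_k-W_{k+1})\big)\le2m_k^2+\tfrac{14}3m_{k+1}^2 .$$

These terms sum to at most $20/9$. The remaining term is $\operatorname{tr}W_{N-1}=9/4$. □

### B. Analysis of the Closed Loop

Let $\alpha_k=q_{k-1}^Tc_k$ and $\beta_k=p_{k-1}^Tc_k$. In the relevant region, the SDP can be solved by hand.

*Lemma 3:* Suppose that $0<\alpha_k\le\gamma f_k^2/5$ and $|\beta_k|\le m_k\alpha_k/f_k$. Then the SDP rule chooses $y_k=(\bar f_k\alpha_k/f_k)e_k$, and

$$\begin{aligned}
\alpha_{k+1}&=m_k\alpha_k/f_k+\bar m_k\beta_k+q_k^TM_kw_k,\\
\beta_{k+1}&=p_k^TM_kw_k .
\end{aligned} \tag{17}$$

*Proof:* Let $z=c_k+(\bar f_k\alpha_k/f_k)e_k$. Direct substitution gives $p_k^Tz=0$ and

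$$b:=q_k^Tz=\bar m_k\beta_k+m_k\alpha_k/f_k,\qquad|b|\le2m_k\alpha_k/f_k .$$

Thus $T_kz=bq_k$. We show that $z$ minimizes (4) over $c_k+S_k$.

For $\|v\|\le\gamma$ and $t=q_k^Tv$,

$$\|z+W_k^{1/2}v\|^2\le\|z\|^2+\lambda_k\gamma^2+2\sqrt{\lambda_{k+1}}\,bt-m_k^2t^2 .$$

Equality holds when $\|v\|=\gamma$ and $v$ lies in the span of $p_k,q_k$. The right side is largest at $t_*=\sqrt{\lambda_{k+1}}\,b/m_k^2$, and

$$|t_*|\le\sqrt{4/3}\;\frac{2\gamma f_k}{5m_k}\le\frac\gamma8 .$$

Hence both vectors $v^\pm=t_*q_k\pm\sqrt{\gamma^2-t_*^2}\,p_k$ attain the maximum in (4). Each gives a subgradient $2(z+W_k^{1/2}v^\pm)$ of (4) at $z$. The projections of these subgradients onto $S_k$ are

$$2\Big(\frac{\bar f_k\alpha_k}{f_k}+\frac{\lambda_{k+1}\bar f_kb}{m_k}\mp f_k\sqrt{\lambda_k(\gamma^2-t_*^2)}\Big)e_k .$$

The first two terms in parentheses have a sum of absolute value at most

$$\tfrac{11}3\,\alpha_k/f_k\le\tfrac{11}{15}\,\gamma f_k .$$

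The third has absolute value at least $\sqrt{63/64}\,\gamma f_k$, which is larger. Some convex combination of the two projections is therefore zero, and $z$ is optimal. Finally, (6) gives $c_{k+1}=z+M_kw_k$, which yields (17). □

We can now determine the price of the SDP rule.

*Theorem 5:* For all $N\ge1$ and $\gamma>0$,

$$10^{-7}\min\{\gamma^2,\gamma^{2-2^{1-N}}\}\le\Pi_{\rm SDP}(N,\gamma)\le9\min\{\gamma^2,\gamma^{2-2^{1-N}}\}.$$

*Proof:* The upper bound follows from Theorem 1 when $\gamma\le1$, and from Proposition 3a) when $\gamma\ge1$.

For the lower bound, first assume (15) and use the instance (16). Let $\hat\alpha_k=\gamma f_k^2/10$. The definitions give

$$\hat\alpha_0=5=\alpha_0,\qquad\hat\alpha_{k+1}=m_k\hat\alpha_k/f_k\ge4\hat\alpha_k .$$

By Lemma 2 and Markov's inequality, the event $\sum_k\|M_kw_k\|^2\le10$ has probability at least $1/2$. We claim that on this event, for $k=0,\dots,N-1$,

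$$|\beta_k|\le\sqrt{10},\qquad\Big|\frac{\alpha_k}{\hat\alpha_k}-1\Big|\le\frac{2\sqrt{10}}5\sum_{j=1}^k4^{-j}<\frac12. \tag{18}$$

This holds at $k=0$, since $\beta_0=0$. If it holds at $k$, then $0<\alpha_k\le\gamma f_k^2/5$ and $m_k\alpha_k/f_k\ge4\alpha_k\ge10$. Lemma 3 therefore applies. For $k\le N-2$, it gives $|\beta_{k+1}|\le\sqrt{10}$ and

$$\Big|\frac{\alpha_{k+1}}{\hat\alpha_{k+1}}-\frac{\alpha_k}{\hat\alpha_k}\Big|\le\frac{2\sqrt{10}}{5\cdot4^{k+1}}.$$

This proves (18).

At the last stage, $f_{N-1}=\omega^{2^{-N}}/8$. Lemma 3 and (18) give, on the same event,

$$\|y_{N-1}\|^2\ge\frac{63}{64}\Big(\frac{\gamma f_{N-1}}{20}\Big)^2\ge\frac{\gamma^2\omega^{2^{1-N}}}{30000}.$$

By (7) and $\mu\le30$,

$$\Pi_{\rm SDP}(N,\gamma)\ge\frac{\gamma^2\omega^{2^{1-N}}}{2\cdot10^6}. \tag{19}$$

Since $\omega\ge1/\gamma$, this proves the lower bound under (15).

Suppose that (15) fails. If $\gamma\ge3200$, let $N'<N$ be the largest horizon for which it holds. At that horizon $\omega>1/4$, so (19) and Proposition 1a) give $\Pi_{\rm SDP}(N,\gamma)\ge\gamma^2/(8\cdot10^6)$. If $\gamma<3200$, Theorem 2 and Proposition 1a) give $\Pi_{\rm SDP}(N,\gamma)\ge\gamma^2/6401$. □

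We have not optimized the constants. For large $\gamma$, the exponents at horizons $1,2,3,\dots$ are $1,\tfrac32,\tfrac74,\dots$, so the linear bound fails as soon as the plan is revised once. The theorem also shows that solving the min-max problem exactly can be much worse than approximating it.

*Corollary 2:* There is an absolute constant $c>0$ with the following property. For every $\gamma\ge2$, some unconstrained instance with $N=1+\lceil\log_2\log_2\gamma\rceil$ stages satisfies

$$\mathbb EJ_\gamma^{\rm SDP}\ge\frac{c\,\gamma}{\sqrt N}\;\mathbb EJ_\gamma^{\rm SOCP}.$$

*Proof:* Here $\gamma^{2^{1-N}}\le2$, so Theorem 5 provides an instance on which the SDP rule costs at least a constant times $\gamma^2\mu$. By Proposition 3b), the SOCP rule costs at most $3\gamma\sqrt N\mu$ on that instance. □

## VI. Control Constraints

We now require $u\in\mathcal U$, where $\mathcal U$ is nonempty, closed, and convex. At each stage, the rules minimize (4) or (5) over the feasible completions of the controls already applied. The tail of the previous plan is always such a completion.

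Our benchmark in this section is the best open-loop expected cost,

$$\mu_{\rm ol}=\min_{u\in\mathcal U}\mathbb EJ=\|z^\circ\|^2+\|G\|_F^2,$$

where $z^\circ$ is the feasible nominal output of least norm at stage zero. For $\gamma=0$, both rules reduce to open-loop feedback control, whose expected cost is known to be at most $\mu_{\rm ol}$ [2]. The usual proof, which keeps the tail of the previous plan, extends as follows.

*Theorem 6:* Under the constraint $u\in\mathcal U$, for all $N\ge1$ and $\gamma\ge0$,

$$\mathbb EJ_\gamma^{\rm SOCP}\le(1+2\gamma\sqrt N)\,\mu_{\rm ol},\qquad \mathbb EJ_\gamma^{\rm SDP}\le(1+2\gamma\sqrt N+\gamma^2)\,\mu_{\rm ol}.$$

*Proof:* Let $z_k$ be the nominal output chosen at stage $k$, and let $V_k$ be the optimal value. For the SOCP, omit the constant $\gamma^2\|G_{\ge k}\|^2$ from $V_k$. In both cases $V_k\ge\|z_k\|^2$, and we set $V_N=J_\gamma$.

The nominal output $z_k+G_kw_k$ is feasible at stage $k+1$. Expanding either objective at this point gives

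$$V_{k+1}\le V_k+2z_k^TG_kw_k+\|G_kw_k\|^2+2\gamma\|G_{\ge k+1}^TG_kw_k\|.$$

By induction, all terms are integrable. The second term has mean zero, and the last vanishes for $k=N-1$. Therefore

$$\mathbb EJ_\gamma\le V_0+\|G\|_F^2+2\gamma\|G\|\sum_{k\le N-2}\|G_k\|_F .$$

For the SOCP, $V_0\le\|z^\circ\|^2+2\gamma\|G\|\,\|z^\circ\|$. For the SDP, the same bound holds with $\gamma^2\|G\|^2$ added. The result follows from $\|G\|\le\sqrt{\mu_{\rm ol}}$ and

$$\|z^\circ\|+\sum_{k\le N-2}\|G_k\|_F\le\sqrt{N\mu_{\rm ol}}.\qquad\square$$

Without constraints, Theorem 1 removes the dependence on $N$. We now show that nonnegativity constraints make it unavoidable. Such constraints arise naturally in trading [5]. Our example uses an effect familiar from Leland's analysis of hedging with transaction costs [10]: following a unit-variance random walk through $N$ steps takes a turnover of order $\sqrt N$.

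*Theorem 7:* For every $N\ge2$ and $\gamma>0$, there is a time-invariant instance with a terminal cost, two states, two controls, one disturbance, $R_k\succ0$, and the constraint $u\ge0$, on which the two rules coincide and the following hold.

a) We have $\mu_{\rm ol}=1$. The min-max value at stage zero is $\gamma^2$. If its plan is executed in open loop, the cost has mean 1 and exceeds $\gamma^2$ with probability at most $e^{-\gamma^2/2}$.

b) In closed loop, $J_\gamma\ge\gamma\sqrt N/32$ on an event that does not depend on $\gamma$ and whose probability tends to 1 as $N\to\infty$.

*Proof:* Let $\kappa=2\gamma/\sqrt N$ and $\rho=\kappa/(8N)$. With $u_k=(u_k^+,u_k^-)\ge0$ and $s_0=t_0=0$, set

$$\begin{aligned}
s_{k+1}&=s_k+u_k^+-u_k^-+w_k/\sqrt N,\\
t_{k+1}&=(1-1/N)\,t_k+u_k^++u_k^-,
\end{aligned}
\qquad J=s_N^2+\kappa t_N^2+\rho\sum_k\|u_k\|^2 .$$

Thus $t_N=\sum_k\pi_k(u_k^++u_k^-)$, where $\pi_k=(1-1/N)^{N-1-k}$. These weights lie in $[1/e,1]$, and $\pi_j-\pi_k\ge1/(eN)$ for $j>k$.

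Let $\sigma_k=\sqrt{1-k/N}$, and let bars denote planned nominal values. At stage $k$, apart from the past control cost, both objectives equal

$$(|\bar s_N|+\gamma\sigma_k)^2+\kappa\bar t_N^{\,2}+\rho\sum_{j\ge k}\|\bar u_j\|^2. \tag{20}$$

a) At stage zero, $u=0$ minimizes both (20) and the open-loop expected cost. Its cost has the law of $g^2$, and $\mathbb P(|g|>\gamma)\le e^{-\gamma^2/2}$.

b) We first show that an optimal plan trades only at the current stage. Suppose that $\bar u_j^\pm>0$ for some $j>k$, and shift a small amount from it to $\bar u_k^\pm$. This leaves $\bar s_N$ unchanged. Since $\bar t_N\ge\bar u_k^\pm/e$, the directional derivative of (20) is

$$-2\kappa\bar t_N(\pi_j-\pi_k)+2\rho(\bar u_k^\pm-\bar u_j^\pm)\le2\Big(\rho-\frac{\kappa}{e^2N}\Big)\bar u_k^\pm-2\rho\bar u_j^\pm<0,$$

a contradiction. It is also suboptimal to trade in both directions, to move $s_k$ away from zero, or to overshoot zero. In each case, reducing the trades lowers (20).

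The rule therefore moves $s_k$ toward zero by the amount $b_k\in[0,|s_k|]$ that minimizes

$$(|s_k|-b+\gamma\sigma_k)^2+\kappa\Big(\sum_{j<k}\pi_jb_j+\pi_kb\Big)^2+\rho b^2. \tag{21}$$

Let $\mathcal E$ be the event that $\sum_{j<\lfloor N/2\rfloor}|w_j|\ge eN/8$. Since $\tfrac12\mathbb E|g|=1/\sqrt{2\pi}>e/8$, its probability tends to 1. We claim that $t_N\ge\sqrt N/8$ on $\mathcal E$.

Suppose first that $b_k=|s_k|$ for all $k\le N/2$. Then $b_k=|w_{k-1}|/\sqrt N$ for $1\le k\le N/2$, and the claim follows from $\pi_k\ge1/e$.

Otherwise, $b_k<|s_k|$ for some $k\le N/2$. The right derivative of (21) at $b_k$ is nonnegative, so

$$\frac{\gamma}{\sqrt2}\le\gamma\sigma_k\le\kappa\pi_k\sum_{j\le k}\pi_jb_j+\rho b_k\le2\kappa t_N .$$

This gives $t_N\ge\sqrt N/(4\sqrt2)$, and the claim holds again. Hence $J_\gamma\ge\kappa t_N^2\ge\gamma\sqrt N/32$ on $\mathcal E$. □

For fixed $\gamma>0$ and large $N$, Theorems 6 and 7 show that the worst ratio $\mathbb EJ_\gamma/\mu_{\rm ol}$ has order $\gamma\sqrt N$. The lower bound also applies to the ratio against the optimal constrained policy, or against the rule with $\gamma=0$, since both cost at most $\mu_{\rm ol}$. We claim no upper bound against those two benchmarks.

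Theorem 7 also limits the probabilistic guarantees available under feedback. Whenever $\gamma=o(\sqrt N)$, the closed-loop cost in this example exceeds any fixed multiple of the initial min-max value with probability tending to one. The unrevised plan exceeds that value with probability at most $e^{-\gamma^2/2}$.

## VII. Conclusion

The linear loss bound of [3] has no horizon-free extension to the closed loop. Without constraints, its sharp replacement is the factor $1+\gamma^2$ on the Riccati cost. With nonnegative controls, no factor depending only on $\gamma$ exists.

Two questions remain. For $1<N<\infty$, we have determined the unconstrained prices only up to absolute constants. Also, the example of Section V is time-varying, and its dimension grows with the horizon. It would be interesting to know whether time-invariant plants of bounded dimension can produce the same exponents.
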